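\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact error bound and optimal convergence radius of inexact\\ Gauss-Newton like methods under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact worst-case error of one step of the inexact Gauss-Newton like methods for nonlinear least squares problems under a majorant condition. The formula covers every size of the residual at the solution, of the forcing terms and of the error in the normal matrix. It gives a necessary and sufficient condition on these parameters for a positive convergence radius, and the largest radius for which the local theorem of Ferreira, Gon\c{c}alves and Oliveira holds. The convergence result requires neither differentiability at the solution nor convexity of the derivative of the majorant function. When that derivative is convex, cycles occur arbitrarily close to the ball obtained. Functions with Lipschitz derivative and analytic functions are treated as special cases.
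\end{abstract}

\section{Introduction}\label{sec:int}
The subject of this paper is the \emph{nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\ \|F(x)\|^2,
\end{equation}
where $F$ maps an open subset $\Omega$ of a Hilbert space $\X$ into a Hilbert space $\Y$. A Gauss-Newton step for \eqref{eq:p} solves a linear system with the operator $H_k:=F'(x_k)^*F'(x_k)$. The \emph{inexact Gauss-Newton like methods} replace $H_k$ by an invertible operator $B_k$ and tolerate a residual $r_k$:
\begin{equation}\label{eq:m1}
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F'(x_k)^*F(x_k)+r_k,\qquad k=0,1,\ldots.
\end{equation}
Following Dembo, Eisenstat and Steihaug \cite{DES} and Morini \cite{Mo}, the two errors are controlled by
\begin{gather}
\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,\qquad 0\le\theta_k\cond(P_kH_k)\le\vartheta,\label{eq:m2}\\
\|B_k^{-1}H_k\|\le\omega_1,\qquad \|B_k^{-1}H_k-I\|\le\omega_2,\label{eq:m3}
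\end{gather}
where $P_k$ is an invertible preconditioner and $\theta_k$ is a forcing term.

For Newton's method, the optimal convergence radius is known under a Lipschitz condition \cite{TW}, under Wang's condition \cite{Wa} and under a majorant condition \cite{Fe}. Ferreira, Gon\c{c}alves and Oliveira \cite[Theorem 7]{FGO} applied the majorant technique to \eqref{eq:m1}--\eqref{eq:m3}. Let $x_*$ be a stationary point, $c=\|F(x_*)\|$ and $\beta=\|F'(x_*)^\dagger\|$, and let $f$ be a majorant function with convex derivative. They showed that a step taken at distance $t$ from $x_*$ ends at distance at most
\begin{equation}\label{eq:old}
\Phi_0(t):=(\omega_2+\omega_1\vartheta)t+\omega_1(1+\vartheta)\,
\frac{\beta[tf'(t)-f(t)]+\sqrt2\,c\beta^2[f'(t)+1]}{1-\beta[f'(t)+1]}.
\end{equation}
They deduced that the iterates stay in the ball on which $\Phi_0(t)<t$ and converge to $x_*$.

Gon\c{c}alves \cite{Go} later removed the convexity assumption when $c=0$. Argyros and his coauthors \cite{AAM,AG,AH} obtained larger balls from additional information, namely center-majorant functions and restricted domains. For the exact Gauss-Newton method, the radius given by \eqref{eq:old} is called best possible in \cite{FGO1}, but the example there has $c=0$. For that method, local convergence without the factor $\sqrt2$ is classical \cite[Theorem 10.2.1]{DS}, and sufficient conditions for truncated and perturbed variants appear in \cite{GLN}. These results do not identify the optimal ball. Exact worst-case analyses are available for Newton's method in minimization, through performance estimation \cite{KGT,RBHG} and optimal control \cite{Hi}. We adopt their point of view, although their results do not cover \eqref{eq:p}.

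Our aim is to replace $\Phi_0$ by the smallest possible function. We show that the worst case of a step, in any dimension, is the maximum $\Phi(t)$ of an explicit function of four complex variables. For convex $f'$, as in \cite{FGO}, this has the following consequences.
\begin{itemize}
\item The bound \eqref{eq:old} is sharp if and only if $c=0$ and $\omega_1=1+\omega_2$.
\item A positive convergence radius exists if and only if the parameters satisfy one explicit inequality, condition {\bf h3} below.
\item The solution $\rho$ of $\Phi(t)=t$ is the largest radius for which the theorem of \cite{FGO} is true.
\item The same radius works for functions that are not differentiable at $x_*$. In this larger class, cycles occur on every sphere slightly larger than that of radius $\rho$.
\end{itemize}
The proof uses no perturbation bound for Moore-Penrose inverses. We project the normal equations onto a plane and show that the worst perturbations of the derivative act conformally or anticonformally there.

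Section~\ref{sec:not} fixes the notation and collects three elementary facts. The main theorem is stated in Section~\ref{sec:main}. Its proof occupies Sections~\ref{sec:maj}--\ref{sec:proof}, which deal in turn with the majorant function, the upper bounds, the extremal examples and the conclusion. Section~\ref{sec:sp} contains two special cases, and Section~\ref{sec:fin} discusses the scope of the optimality statements.

\subsection{Notation and auxiliary results}\label{sec:not}
A complex Hilbert space is regarded as a real one by taking the real part of the inner product; norms and adjoints do not change. We identify $\R^2$ with $\C$. The open ball is denoted by $B(x,t)$, the angle between nonzero vectors by $\angle(x,y)\in[0,\pi]$, and $\cond(A):=\|A\|\|A^{-1}\|$. If $A$ is bounded below, then $A^\dagger:=(A^*A)^{-1}A^*$, and $\|A^\dagger\|\le\beta$ means that $\|Ay\|\ge\|y\|/\beta$ for all $y$.

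Throughout the paper we fix
$$
c\ge0,\qquad \beta>0,\qquad \sigma:=1/\beta,\qquad 0\le\vartheta<1,\qquad 0\le\omega_2<1,\qquad \omega_1\ge1-\omega_2.
$$
Without the last inequality no operator satisfies \eqref{eq:m3}. The inexactness will enter only through the set
$$
Z:=\{\mu\eta:\ \mu,\eta\in\C,\ |\mu|\le\omega_1,\ |\mu-1|\le\omega_2,\ |\eta-1|\le\vartheta\}.
$$
This set is compact, is invariant under conjugation and contains $1-\omega_2$. It does not meet $(-\infty,0]$, because $\mu$ and $\eta$ have positive real parts. Since $1-\mu\eta=(1-\mu)+\mu(1-\eta)$,
\begin{equation}\label{eq:Z}
|1-\zeta|\le\omega_2+\omega_1\vartheta,\qquad |\zeta|\le\omega_1(1+\vartheta),\qquad \zeta\in Z.
\end{equation}

In the first lemma we encode two vectors by the ratio of their lengths and their angle. This device and its product rule come from the scaled relative graphs of Ryu, Hannah and Yin \cite{RHY}.

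\begin{lemma}\label{l:angle}
Let $x,s,y,S\in\X$ satisfy $x\ne0$ and
$$
\|y-s\|\le\vartheta\|s\|,\qquad \|S\|\le\omega_1\|y\|,\qquad \|S-y\|\le\omega_2\|y\|.
$$
If $x',s'\in\C$ have the same lengths and the same inner product as $x,s$, then $\|x+S\|\le|x'+\zeta s'|$ for some $\zeta\in Z$.
\end{lemma}
\begin{proof}
If $s=0$, then $S=0$ and any $\zeta$ will do. Otherwise $y$ and $S$ are nonzero. Put $[a:b]:=(\|a\|/\|b\|)e^{i\angle(a,b)}$, so that $|[a:b]-1|=\|a-b\|/\|b\|$. Then $\mu:=[S:y]$ and $\eta:=[y:s]$ satisfy the inequalities defining $Z$. They continue to do so if their arguments are decreased towards $0$. The number $\zeta:=[S:s]$ has modulus $|\mu\eta|$ and argument at most $\arg\mu+\arg\eta$. Hence $\zeta,\bar\zeta\in Z$.

Both $\zeta s'$ and $\bar\zeta s'$ have length $\|S\|$, and one of them forms with $x'$ the angle $|\angle(x,s)-\angle(S,s)|$. This angle is at most $\angle(x,S)$, and the law of cosines gives the result.
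\end{proof}

\begin{proposition}\label{p:mob}
If $p,v,w\in\C$ and $|p|<\sigma$, then
$$
\max_{|z|\le1}\ \re\frac{vz+w}{\sigma+pz}=\frac{\re(\sigma w-v\bar p)+|\sigma v-wp|}{\sigma^2-|p|^2},
$$
and the maximum is attained with $|z|=1$.
\end{proposition}
\begin{proof}
We have
$$
\frac{vz+w}{\sigma+pz}=\frac{\sigma w-v\bar p}{\sigma^2-|p|^2}+\frac{\sigma v-wp}{\sigma^2-|p|^2}\cdot\frac{\sigma z+\bar p}{\sigma+pz},
$$
and the last factor maps the unit disc, and the unit circle, onto itself.
\end{proof}

For $0\le\delta<\sigma$ and $\epsilon\ge0$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\delta,\epsilon):=\max_{0\le y\le1}\ \frac{\beta\epsilon\sqrt{1-y^2}+\beta^2\delta\sqrt{\epsilon^2+2c\epsilon y+c^2}}{1-\beta^2\delta^2}.
\end{equation}

\begin{proposition}\label{p:Gamma}
The maximum of $\re[(v-ib)/(\sigma+p)]$ over complex $p,v$ and real $b$ with $|p|\le\delta$, $|v|\le\epsilon$ and $|b|\le c$ equals $\Gamma(\delta,\epsilon)$. It is attained with $|p|=\delta$, $|v|=\epsilon$ and $b=c$. Moreover, $\Gamma$ is nondecreasing in each argument and
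\begin{equation}\label{eq:Gbound}
\Gamma(\delta,\epsilon)\le\frac{\beta\epsilon}{1-\beta\delta}+\frac{c\beta^2\delta}{1-\beta^2\delta^2}.
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{p:mob}, the maximum over $p$ is attained with $|p|=\delta$ and equals $(\sigma\re v+\delta|v-ib|)/(\sigma^2-\delta^2)$. This expression is convex in $(v,b)$ and invariant under $(v,b)\mapsto(\bar v,-b)$. So we may take $b=c$ and $|v|=\epsilon$, and then $v=\epsilon(\sqrt{1-y^2}-iy)$ with $0\le y\le1$. This gives \eqref{eq:Gamma} and the monotonicity. For \eqref{eq:Gbound}, bound the two square roots in \eqref{eq:Gamma} by $1$ and $\epsilon+c$.
\end{proof}

\section{Optimal local analysis for inexact Gauss-Newton like methods}\label{sec:main}
We first describe the class of problems and the function that replaces \eqref{eq:old}. Let $R>0$ and let $f:[0,R)\to\R$ be continuously differentiable, with
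\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ strictly increasing.
\end{itemize}
Given $x_*\in\Omega$, put $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. We call $F:\Omega\to\Y$ \emph{admissible} if it has the following three properties.
\begin{itemize}
\item[{\bf a1)}] $F$ is continuous on $\Omega$, continuously differentiable on $\Omega\setminus\{x_*\}$, and $\|F(x_*)\|\le c$.
\item[{\bf a2)}] For $0<\|x-x_*\|<\kappa$ and $0<\tau\le1$,
\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|).
\end{equation}
\item[{\bf a3)}] For each unit vector $d$, the limit $A_d:=\lim_{\tau\to0^+}F'(x_*+\tau d)$, which exists by \eqref{eq:maj}, satisfies $A_d^*F(x_*)=0$ and $\|A_dy\|\ge\|y\|/\beta$ for all $y\in\X$.
\end{itemize}
If $F$ is continuously differentiable on all of $\Omega$, then $A_d=F'(x_*)$ and we recover the assumptions made on $F$ in \cite{FGO}. The definition also allows terms that are positively homogeneous of degree one in $x-x_*$, such as $\|x-x_*\|$. They contribute nothing to the left side of \eqref{eq:maj}.

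Using Stieltjes integrals, set
$$
\delta(t):=f'(t)+1=\int_0^tdf',\qquad \epsilon(t):=tf'(t)-f(t)=\int_0^t\tau\,df'(\tau),
$$
and $\nu:=\sup\{t\in[0,R):\beta\delta(t)<1\}>0$. Consider the subset of $\C^2$
$$
D(t):=\Big\{\Big(\int_0^tu(\tau)\,df'(\tau),\ \int_0^t\tau u(\tau)\,df'(\tau)\Big):\ u:[0,t]\to\C\ \text{Borel},\ |u|\le1\Big\}.
$$
For $0\le t<\nu$, define
\begin{equation}\label{eq:Phi}
\Phi(t):=\max\Big\{\Big|(1-\zeta)t\xi+\zeta\,\re\frac{\xi m-ic}{\sigma+p}\Big|:\ \zeta\in Z,\ \xi\in\C,\ |\xi|=1,\ (p,m)\in D(t)\Big\}.
\end{equation}
We agree that the iteration stops if it reaches $x_*$.

\begin{theorem}\label{th:main}
Let $f$ satisfy {\bf h1} and {\bf h2}, and put
$$
\alpha:=\limsup_{t\to0^+}\frac{c\beta^2\delta(t)}{t},\qquad
\lambda:=\max_{\zeta\in Z}\big(|1-\zeta|+\alpha|\zeta|\big),
$$
$$
\rho:=\sup\{t\in[0,\nu):\ \Phi(\tau)<\tau\ \text{for all }\tau\in(0,t)\}.
$$
{\bf I (Convergence).} Let $F$ be admissible and assume that
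\begin{itemize}
\item[{\bf h3)}] $\lambda<1$.
\end{itemize}
Then $r:=\min\{\kappa,\rho\}$ is positive. Every sequence generated by \eqref{eq:m1}--\eqref{eq:m3} from $x_0\in B(x_*,r)\setminus\{x_*\}$ is well defined, stays in $B(x_*,r)$, converges to $x_*$ and satisfies
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le\Phi(\|x_k-x_*\|)<\|x_k-x_*\|,\qquad k=0,1,\ldots.
\end{equation}
If the sequence is infinite, then $\limsup_k\|x_{k+1}-x_*\|/\|x_k-x_*\|\le\lambda$.

\medskip\noindent
{\bf II (Optimality).} Let $f'$ be convex, so that $\alpha=c\beta^2D^+f'(0)$. Condition {\bf h3} is not assumed.
\begin{itemize}
\item[{\bf a)}] The function $\Phi(t)/t$ is strictly increasing on $(0,\nu)$ and tends to $\lambda$ as $t\to0^+$. Hence $\rho>0$ if and only if {\bf h3} holds.
\item[{\bf b)}] For every $t\in(0,\nu)$, the number $\Phi(t)$ is the supremum of $\|x_1-x_*\|$ over all admissible $C^\infty$ functions $F:\R^2\to\R^3$ and all steps \eqref{eq:m1}--\eqref{eq:m3} with $\|x_0-x_*\|=t$. In particular, for every $r'\in(\rho,\nu)$, one of these steps starts in $B(x_*,r')$ and ends outside it.
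\item[{\bf c)}] If $\lambda\le1$, then for every $t\in(\rho,\nu)$ there are an admissible $F:\R^2\to\R^5$ and a sequence satisfying \eqref{eq:m1}--\eqref{eq:m3} with $\|x_k-x_*\|=t$ for all $k$.
\item[{\bf d)}] If $\lambda>1$, then there is a single admissible, continuously differentiable $F$ that has such a sequence for every sufficiently small $t>0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:nu}
Taking $u\equiv-1$ and $\xi=1$ in \eqref{eq:Phi} shows that $\Phi(t)\to\infty$ when $\beta\delta(t)\to1$. So $\rho=\nu$ can occur only if $\nu=R$. In that case $r=\kappa$, and Part I covers the whole ball on which \eqref{eq:maj} is assumed.
\end{remark}

\begin{remark}\label{r:comp}
Proposition~\ref{p:Phi} below, with \eqref{eq:Z} and \eqref{eq:Gbound}, gives
\begin{equation}\label{eq:simple}
\Phi(t)\le(\omega_2+\omega_1\vartheta)t+\omega_1(1+\vartheta)\Big[\frac{\beta\epsilon(t)}{1-\beta\delta(t)}+\frac{c\beta^2\delta(t)}{1-\beta^2\delta(t)^2}\Big].
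\end{equation}
The right side is \eqref{eq:old} with $\sqrt2$ replaced by $1/(1+\beta\delta(t))<1$. Also, $\lambda\le\omega_2+\omega_1\vartheta+\alpha\omega_1(1+\vartheta)$, whereas \cite{FGO} requires $\omega_2+\omega_1\vartheta+\sqrt2\,\alpha\omega_1(1+\vartheta)<1$. Thus Part I contains the convergence statements of \cite[Theorem 7]{FGO} and, after a rescaling of $f$, of \cite[Theorem 2]{Go}.

In fact, for $0<t<\nu$ we have $\Phi(t)=\Phi_0(t)$ if and only if $c=0$ and $\omega_1=1+\omega_2$. For sufficiency take $u\equiv-1$, $\xi=1$ and $\zeta=\omega_1(1+\vartheta)$. Conversely, equality forces $c=0$ by \eqref{eq:simple}. A maximizer in \eqref{eq:Phi} must then give equality in both parts of \eqref{eq:Z} and in the triangle inequality, and must satisfy $|\re[\xi m/(\sigma+p)]|=\epsilon(t)/(\sigma-\delta(t))$. The last condition gives $u=-1$ almost everywhere and $\xi=\pm1$. Equality in the triangle inequality now means that $(\zeta-1)/\zeta$ is real and nonnegative, so $\zeta\ge1$. Therefore $\omega_1-\omega_2=|\zeta|-|1-\zeta|=1$.
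\end{remark}

For the Gauss-Newton method itself $Z=\{1\}$, and by Proposition~\ref{p:Phi} the maximum in \eqref{eq:Phi} involves only one real variable.

\begin{corollary}\label{c:GN}
If $\vartheta=\omega_2=0$ and $\omega_1=1$, then Theorem~\ref{th:main} holds with $\lambda=\alpha$ and
$$
\Phi(t)=\Gamma\big(f'(t)+1,\ tf'(t)-f(t)\big).
$$
\end{corollary}

\begin{remark}
Refinements of the kind made in \cite{AAM,AG,AH} rest on separate bounds for $\|F'(x)-F'(x_*)\|$ and for the linearization error. They can be combined with our analysis. Suppose that these two quantities are at most $\delta_0(t)<\sigma$ and $\epsilon_0(t)$ when $\|x-x_*\|=t$, with $\delta_0,\epsilon_0$ continuous. By \eqref{eq:point} below, a step from $x$ ends at distance at most
$$
\max_{\zeta\in Z}\big\{|1-\zeta|t+|\zeta|\,\Gamma(\delta_0(t),\epsilon_0(t))\big\}
$$
from $x_*$. The argument of Section~\ref{sec:proof} then gives convergence in every ball of radius at most $\kappa$ on which this bound is less than $t$. By \eqref{eq:Gbound}, the gain described in Remark~\ref{r:comp} persists.
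\end{remark}

For the rest of the section, $f$ satisfies {\bf h1} and {\bf h2}. Convexity of $f'$ is assumed only where stated.

\subsection{The majorant function and the function $\Phi$}\label{sec:maj}
The set $D(t)$ is convex. It is compact, being a weak-$*$ continuous image of the unit ball of $L^\infty(df')$. It is invariant under conjugation and is mapped into itself by multiplication by any $z\in\C$ with $|z|\le1$. Its points satisfy $|p|\le\delta(t)$ and $|m|\le\epsilon(t)\le t\delta(t)$. Choosing the argument of $u$ pointwise, we also get, for $\ell,k\in\C$,
\begin{equation}\label{eq:disc}
\{\ell p+km:(p,m)\in D(t)\}=\Big\{z\in\C:\ |z|\le\int_0^t|\ell+k\tau|\,df'(\tau)\Big\}.
\end{equation}

For $0<t<\nu$ and $|\xi|=1$, let
\begin{equation}\label{eq:g}
g(t,\xi):=\max\Big\{\re\frac{\xi m-ib}{\sigma+p}:\ (p,m)\in D(t),\ -c\le b\le c\Big\}.
\end{equation}
Conjugation shows that $g(t,\bar\xi)=g(t,\xi)$. By connectedness, the real parts in \eqref{eq:g} fill the interval $[-g(t,-\xi),g(t,\xi)]$.

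\begin{proposition}\label{p:Phi}
The function $\Phi$ is continuous on $[0,\nu)$, and $\limsup_{t\to0^+}\Phi(t)/t\le\lambda$. For $0<t<\nu$:
\begin{itemize}
\item[{\bf i)}] $\Phi(t)=\max\{|(1-\zeta)t\xi+\zeta y|:\ \zeta\in Z,\ |\xi|=1,\ -g(t,-\xi)\le y\le g(t,\xi)\}$;
\item[{\bf ii)}] $g(t,\xi)>0$ for all $\xi$, and $\max_{\xi}g(t,\xi)=\Gamma(\delta(t),\epsilon(t))$;
\item[{\bf iii)}] $\Phi(t)\le\max_{\zeta\in Z}\{|1-\zeta|t+|\zeta|\Gamma(\delta(t),\epsilon(t))\}$, with equality if $Z=\{1\}$.
\end{itemize}
\end{proposition}
\begin{proof}
For $t<t'$ we have $D(t)\subset D(t')$, and the Hausdorff distance between these sets is at most $(1+t')(f'(t')-f'(t))$. So $\Phi$ is continuous.

The right side of {\bf i} is \eqref{eq:Phi} with $c$ replaced by a variable $b\in[-c,c]$. The modulus is convex in $b$, so $b=\pm c$ suffices. Conjugating $\zeta,\xi,p,m$ exchanges these two cases, which proves {\bf i}.

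Constant functions $u$ show that $(z\delta(t),z\epsilon(t))\in D(t)$ for $|z|\le1$. With $b=0$, Proposition~\ref{p:mob} gives $g(t,\xi)\ge\epsilon(t)(\sigma-\delta(t)\re\xi)/(\sigma^2-\delta(t)^2)>0$. Moreover, every pair $(p,v)$ with $|p|=\delta(t)$ and $|v|=\epsilon(t)$ has the form $(z\delta(t),\xi z\epsilon(t))$ with $|z|=|\xi|=1$. So Proposition~\ref{p:Gamma} completes {\bf ii}.

Item {\bf iii} follows from {\bf i} and {\bf ii}. Finally, \eqref{eq:Gbound} and $\epsilon(t)\le t\delta(t)$ give $\limsup_{t\to0^+}\Gamma(\delta(t),\epsilon(t))/t\le\alpha$, and {\bf iii} yields the bound on $\limsup\Phi(t)/t$.
\end{proof}

When $f'$ is convex we write $L:=D^+f'$. This function is nondecreasing, is positive on $(0,R)$ by {\bf h2}, and satisfies $df'=L\,d\tau$.

\begin{proposition}\label{p:mono}
If $f'$ is convex, then $\Phi(t)/t$ is strictly increasing on $(0,\nu)$ and tends to $\lambda$ as $t\to0^+$.
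\end{proposition}
\begin{proof}
We first show that $g(t,\xi)/t$ is strictly increasing. Let $(p,m)$ be a maximizer in \eqref{eq:g}, and write $p=\varrho e^{i\varphi}$ and $\xi m=(v_1+iv_2)e^{i\varphi}$ with $\varrho\ge0$ and $v_1,v_2\in\R$. Let $1\le a<\nu/t$. If $u$ represents $(p,m)$, the function $\tilde u(a\tau):=u(\tau)L(\tau)/L(a\tau)$ shows that $(ap,a^2m)\in D(at)$. Insert the pairs $(zap,za^2m)$, $|z|\le1$, in the definition of $g(at,\xi)$. Maximizing over $z$ by Proposition~\ref{p:mob}, and then over $b$, gives
$$
\frac{g(at,\xi)}{a}\ge\psi(a):=\frac{\sqrt{a^2\sigma^2v_1^2+(a\sigma|v_2|+c\varrho)^2}-a^2\varrho v_1}{\sigma^2-a^2\varrho^2},\qquad \psi(1)=g(t,\xi)>0.
$$
The number $\psi(a)$ is the larger root of the quadratic
$$
q_a(X):=\sigma^2X^2-a^2(\varrho X-v_1)^2-\frac{(a\sigma|v_2|+c\varrho)^2}{\sigma^2-a^2\varrho^2},
$$
whose leading coefficient is positive. Fix $X=\psi(1)$. Each of the two subtracted terms is either identically zero or strictly increasing in $a$. They are not both zero, since $q_1(X)=0$ and $X>0$. So for $a>1$ we get $q_a(\psi(1))<0$, hence $\psi(a)>\psi(1)$, as claimed.

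It follows that, for $t<t'$, the interval $[-g(t,-\xi)/t,\,g(t,\xi)/t]$ lies in the interior of the corresponding interval for $t'$. Since $\zeta\ne0$, the function $y\mapsto|(1-\zeta)\xi+\zeta y|^2$ is strictly convex and has no interior maximum. Proposition~\ref{p:Phi}\,{\bf i} now gives $\Phi(t)/t<\Phi(t')/t'$.

Taking $u\equiv-i$ and $b=c$ in \eqref{eq:g}, we obtain
$$
\frac{c\,\delta(t)}{\sigma^2+\delta(t)^2}-\frac{\epsilon(t)}{\sigma}\le g(t,\xi)\le\Gamma(\delta(t),\epsilon(t)).
$$
Thus $g(t,\xi)/t\to\alpha$ uniformly in $\xi$. So $\Phi(t)/t$ tends to the maximum of $|(1-\zeta)\xi+\zeta y|$ over $\zeta\in Z$, $|\xi|=1$ and $|y|\le\alpha$, which is $\lambda$.
\end{proof}

The next result is the central step. It shows that a path of real-linear maps of the plane is never worse than a path of complex multiplications.

\begin{proposition}\label{p:key}
Let $0<t<\nu$, $|\xi|=1$ and $b\in[-c,c]$. Let $E(\tau):\C\to\C$, $0\le\tau\le t$, be real-linear maps with $E(0)=0$ and $\|E(\tau')-E(\tau)\|\le f'(\tau')-f'(\tau)$ for $\tau\le\tau'$. Then
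$$
p:=E(t)1,\qquad v:=\int_0^t[E(t)-E(\tau)]\xi\,d\tau
$$
satisfy $\re[(v-ib)/(\sigma+p)]\le g(t,\xi)$.
\end{proposition}
\begin{proof}
Let $D_+$ and $D_-$ be obtained from $D(t)$ by multiplying the second coordinate by $\xi$ and by $\bar\xi$, respectively. Let $K$ be the convex hull of $D_+\cup D_-$, a compact set. By \eqref{eq:disc}, the maxima of the functional $(p',v')\mapsto\re(\ell p'+kv')$ on $D_+$ and $D_-$ are
$$
M_+(\ell,k)=\int_0^t|\ell+\tau k\xi|\,df'(\tau),\qquad M_-(\ell,k)=\int_0^t|\ell+\tau k\bar\xi|\,df'(\tau).
$$
The identity
\begin{equation}\label{eq:sign}
|\ell+\tau k\xi|^2-|\ell+\tau k\bar\xi|^2=-4\tau\,\im(\bar\ell k)\,\im\xi
\end{equation}
shows that the order of the two integrands is the same for all $\tau>0$.

\emph{Step 1: $(p,v)\in K$.} A real-linear map has the form $Uz=u_1z+u_2\bar z$, with $\|U\|=|u_1|+|u_2|$. Hence
$$
|\ell\,U1+\tau k\,U\xi|=|u_1(\ell+\tau k\xi)+u_2(\ell+\tau k\bar\xi)|\le\|U\|\max\{|\ell+\tau k\xi|,|\ell+\tau k\bar\xi|\}.
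$$
We have $p=\int_0^tdE(\tau)1$ and, integrating by parts, $v=\int_0^t\tau\,dE(\tau)\xi$. Apply the last inequality to the increments of $E$ in the Riemann-Stieltjes sums. In view of \eqref{eq:sign}, we obtain $\re(\ell p+kv)\le\max\{M_+(\ell,k),M_-(\ell,k)\}$ for all $\ell,k$. By separation, $(p,v)\in K$.

\emph{Step 2: $W(p',v'):=\re[(v'-ib)/(\sigma+p')]$ attains its maximum over $K$ on $D_+\cup D_-$.} Let $(p_0,v_0)$ be a maximizer, and suppose that it is not in $D_+\cup D_-$. Then $\im\xi\ne0$, and $(p_0,v_0)$ is a convex combination, with positive weights, of a point of $D_+$ and a point of $D_-$. Put
$$
w:=\frac{v_0-ib}{\sigma+p_0},\qquad k:=\frac1{\sigma+p_0},\qquad \ell:=-wk.
$$
The derivative of $W$ at $(p_0,v_0)$ is the functional $\re(\ell p'+kv')$. As $K$ is convex, this functional attains its maximum over $K$ at $(p_0,v_0)$, and therefore at both points of the combination. So $M_+(\ell,k)=M_-(\ell,k)$. By \eqref{eq:sign} and {\bf h2}, $\im(\bar\ell k)=0$, which says that $w$ is real.

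By \eqref{eq:disc}, the linear map $(p',v')\mapsto v'-wp'$ sends $D_+$ and $D_-$ onto discs centered at $0$, of radii $\int_0^t|\tau\xi-w|\,df'$ and $\int_0^t|\tau\bar\xi-w|\,df'$. These radii are equal because $w$ is real. Thus $K$ and $D_+$ have the same image, and some $(p_1,v_1)\in D_+$ satisfies
$$
v_1-wp_1=v_0-wp_0=\sigma w+ib.
$$
Then $(v_1-ib)/(\sigma+p_1)=w$, so $(p_1,v_1)$ is also a maximizer.

The two steps give $W(p,v)\le\max\{g(t,\xi),g(t,\bar\xi)\}=g(t,\xi)$.
\end{proof}

\subsection{Relationship between the majorant function and the nonlinear function}\label{sec:rel}
In this subsection $F$ is admissible, and $x=x_*+td$ with $\|d\|=1$ and $0<t<\kappa$. We assume that $\|F'(x)-A_d\|<\sigma$. This holds whenever $t<\nu$, since \eqref{eq:maj} gives $\|F'(x)-A_d\|\le\delta(t)$. By {\bf a3}, $F'(x)$ is then bounded below, so $F'(x)^*F'(x)$ is invertible. The Gauss-Newton step and the linearization error are
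$$
S_F(x):=-F'(x)^\dagger F(x),\qquad E_F(x):=F(x_*)-F(x)-F'(x)(x_*-x).
$$
As $F$ is continuous at $x_*$ and $F'$ has a limit along the ray,
\begin{equation}\label{eq:EF}
E_F(x)=\int_0^t[F'(x)-F'(x_*+\tau d)]d\;d\tau.
\end{equation}

\begin{lemma}\label{l:GN}
Let $G:=x+S_F(x)-x_*$, and choose $\xi$ with $|\xi|=1$ and $\langle d,G\rangle=\|G\|\re\xi$. Then
$$
\|G\|\le\Gamma\big(\|F'(x)-A_d\|,\|E_F(x)\|\big).
$$
If $t<\nu$, then also $\|G\|\le g(t,\xi)$.
\end{lemma}
\begin{proof}
We may assume that $G\ne0$. Put $n:=G/\|G\|$, $J:=F'(x)$ and $a:=\|A_dn\|\ge\sigma$.

There is a real-linear map $\iota:\C\to\X$ of norm $1$ with $\iota1=n$ and $\iota\xi=d$. Indeed, if $\xi$ is not real, these two conditions define an isometry. If $\xi=\pm1$, take $\iota z=(\re z)n$.

Let $y_1:=A_dn/a$, and let $y_2\perp y_1$ be a unit vector or zero such that $Jn$ is a combination of $y_1$ and $y_2$. Define $\Pi:\Y\to\C$ by
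$$
\Pi y:=(\sigma/a)\big(\langle y,y_1\rangle+i\langle y,y_2\rangle\big).
$$
Then $\|\Pi\|\le1$ and $\Pi A_dn=\sigma$, and $y\perp Jn$ implies $\Pi y\perp\Pi Jn$. By {\bf a1} and {\bf a3}, $\Pi F(x_*)=ib$ for some $b\in[-c,c]$.

Set $E(\tau):=\Pi[F'(x_*+\tau d)-A_d]\iota$ for $0<\tau\le t$ and $E(0):=0$, and define $p,v$ as in Proposition~\ref{p:key}. Then $\Pi Jn=\sigma+p$ and, by \eqref{eq:EF}, $\Pi E_F(x)=v$. The normal equations say that
$$
F(x)+JS_F(x)=F(x_*)-E_F(x)+JG
$$
is orthogonal to the image of $J$. Hence $ib-v+\|G\|(\sigma+p)$ is orthogonal to $\sigma+p$, that is,
$$
\|G\|=\re\frac{v-ib}{\sigma+p}.
$$
Since $|p|\le\|F'(x)-A_d\|$ and $|v|\le\|E_F(x)\|$, the first claim follows from Proposition~\ref{p:Gamma}. By \eqref{eq:maj}, the path $E$ satisfies the hypothesis of Proposition~\ref{p:key}, which gives the second claim.
\end{proof}

\begin{lemma}\label{l:step}
Let $x_+$ be obtained from $x$ by one step of \eqref{eq:m1}--\eqref{eq:m3}. Then
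\begin{equation}\label{eq:point}
\|x_+-x_*\|\le\max_{\zeta\in Z}\Big\{|1-\zeta|t+|\zeta|\,\Gamma\big(\|F'(x)-A_d\|,\|E_F(x)\|\big)\Big\}.
\end{equation}
If $t<\nu$, then also $\|x_+-x_*\|\le\Phi(t)$.
\end{lemma}
\begin{proof}
Write $x=x_k$, $s:=S_F(x)$ and $y:=s+H_k^{-1}r_k$. Since $F'(x)^*F(x)=-H_ks$, condition \eqref{eq:m2} gives, as in \cite{FGO,Mo},
$$
\|y-s\|\le\|(P_kH_k)^{-1}\|\,\|P_kr_k\|\le\theta_k\cond(P_kH_k)\|s\|\le\vartheta\|s\|.
$$
Moreover $S_k=B_k^{-1}H_ky$, so \eqref{eq:m3} gives $\|S_k\|\le\omega_1\|y\|$ and $\|S_k-y\|\le\omega_2\|y\|$.

Take $G$ and $\xi$ as in Lemma~\ref{l:GN}. The complex numbers $t\xi$ and $\|G\|-t\xi$ have the same lengths and inner product as $td$ and $s=G-td$. By Lemma~\ref{l:angle}, there is $\zeta\in Z$ with
$$
\|x_+-x_*\|=\|td+S_k\|\le\big|(1-\zeta)t\xi+\zeta\|G\|\big|.
$$
Both claims now follow from Lemma~\ref{l:GN} and Proposition~\ref{p:Phi}\,{\bf i}, {\bf ii}.
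\end{proof}

\subsection{Optimality of the error bound and of the radius}\label{sec:opt}
In this subsection $f'$ is convex and $x_*=0$. As in \cite{Fe,FGO1,TW,Wa}, we disprove convergence by exhibiting cycles of length two. The scalar examples used there do not suffice here, and we work in the plane $\X=\C$.

In the plane every $\zeta=\mu\eta\in Z$ gives a permitted step:
\begin{equation}\label{eq:real}
x_{k+1}=x_k+\zeta S_F(x_k)\quad\text{satisfies \eqref{eq:m1}--\eqref{eq:m3}}.
\end{equation}
To see this, take $B_ky:=H_k(y/\mu)$, $P_k:=H_k^{-1}$, $\theta_k:=\vartheta$ and $r_k:=H_k((\eta-1)S_F(x_k))$.

We shall use smooth $2\pi$-periodic functions $h:\R\to\R$ with
\begin{equation}\label{eq:h}
h(0)=0,\qquad h'(0)=1,\qquad |h'|\le1.
\end{equation}
They exist with $\sup|h|$ arbitrarily small. Given $\varphi_1\notin2\pi\mathbb Z$, we may require in addition that
\begin{equation}\label{eq:hsym}
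h(\varphi_1-\varphi)=h(\varphi),\qquad\varphi\in\R.
\end{equation}
Indeed, take a smooth compactly supported $h_0$ satisfying \eqref{eq:h}, and periodize the function $[h_0(n\varphi)+h_0(n(\varphi_1-\varphi))]/n$ for large $n$.

\begin{lemma}\label{l:Q}
Let $0<t<\nu$ and $|\xi|=1$. For a dense set of pairs $(p,m)\in D(t)$, all with $\im p\ne0$, there is a $C^\infty$ map $Q:\C\to\C$ that vanishes near $0$, satisfies \eqref{eq:maj}, and has
\begin{equation}\label{eq:jet}
Q'(t\xi)y=py\quad(y\in\C),\qquad Q(t\xi)=\xi(tp-m).
\end{equation}
Given a reflection $T$ of the plane with $T0=0$ and $T\xi\ne\xi$, the map $Q$ can be chosen so that $Q\circ T=Q$.
\end{lemma}
\begin{proof}
Consider smooth functions $w:(0,t)\to\C$ with compact support and $|w|\le(1-1/n)L$ for some $n$. We claim that the pairs $(p,m)=(\int w\,d\tau,\int\tau w\,d\tau)$ are dense in $D(t)$. Given $u$, restrict $(1-1/n)uL$ to $[1/n,t-2/n]$ and convolve it with a mollifier supported in $[0,1/n]$. The bound is preserved because $L$ is nondecreasing, and the results tend to $uL$ in $L^1$. Adding a small imaginary bump and increasing $n$, we can also arrange that $\im p\ne0$.

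Extend such a $w$ by zero, let $q(\tau):=\int_0^\tau w$, take $h$ as in \eqref{eq:h}, and define
$$
Q(\tau\xi e^{i\varphi}):=\xi\Big[\int_0^\tau q+i\tau q(\tau)h(\varphi)\Big],\qquad\tau\ge0.
$$
This map vanishes near $0$ and is smooth. For $d=\xi e^{i\varphi}$ and real $y_1,y_2$,
$$
Q'(\tau d)\big[(y_1+iy_2)d\big]=\xi\big[q\,(y_1+ih'y_2)+i(q+\tau w)hy_1\big].
$$
At $\tau=t$ and $\varphi=0$ we obtain \eqref{eq:jet}, since $q(t)=p$ and $\int_0^tq=tp-m$. Differentiation in $\tau$ gives
$$
\|\partial_\tau Q'(\tau d)\|\le|w(\tau)|+|2w(\tau)+\tau w'(\tau)|\,\sup|h|.
$$
The right side vanishes outside the support of $w$, and on that support $L$ has a positive lower bound. So the right side is at most $L(\tau)$ when $\sup|h|$ is small, and integration yields \eqref{eq:maj}.

Finally, $T$ has the form $\tau\xi e^{i\varphi}\mapsto\tau\xi e^{i(\varphi_1-\varphi)}$ with $\varphi_1\notin2\pi\mathbb Z$, and \eqref{eq:hsym} gives $Q\circ T=Q$.
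\end{proof}

\begin{lemma}\label{l:sharp}
Let $0<t<\nu$ and $M<\Phi(t)$. There are an admissible $C^\infty$ function $F:\C\to\C\times\R$, with $\|F(0)\|=c$ and $\|F'(0)^\dagger\|=\beta$, a point $x_0$ with $|x_0|=t$, and $\zeta\in Z$ such that $|x_0+\zeta S_F(x_0)|>M$.
\end{lemma}
\begin{proof}
By \eqref{eq:Phi} and continuity, we can choose $\zeta$, $\xi$, a pair $(p,m)$ from Lemma~\ref{l:Q} and a number $a>\sigma$ such that
$$
|(1-\zeta)t\xi+\zeta y|>M,\qquad\text{where}\quad y:=\re\frac{\xi m-ic}{a+p}.
$$
Put
$$
k:=\frac{|p|^2+a\re p}{\im p},\qquad N:=\sigma\sqrt{1+\frac{k^2}{a^2-\sigma^2}},\qquad Az:=(a\re z+k\im z,\ N\im z),
$$
and define
\begin{equation}\label{eq:ex}
F(z):=(ic+Q(z),0)+Az.
\end{equation}
The image of $F'(0)=A$ lies in $\R\times\R$, so it is orthogonal to $F(0)=(ic,0)$. The matrix
$$
A^*A-\sigma^2I=\begin{pmatrix}a^2-\sigma^2&ak\\ ak&a^2k^2/(a^2-\sigma^2)\end{pmatrix}
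$$
is positive semidefinite and singular, so $\|A^\dagger\|=\beta$. Thus $F$ is admissible.

Let $x_0:=t\xi$. By \eqref{eq:jet},
$$
F'(x_0)1=(a+p,0),\qquad F'(x_0)i=(k+ip,N),
$$
$$
F(x_0)+F'(x_0)(y-x_0)=\big(ic-\xi m+(a+p)y,\ 0\big).
$$
The last vector is orthogonal to $F'(x_0)1$ by the definition of $y$. The choice of $k$ gives $k+ip=(\re p/\im p)(a+p)$, so this vector is orthogonal to $F'(x_0)i$ as well. Hence $S_F(x_0)=y-x_0$, and $x_0+\zeta S_F(x_0)=(1-\zeta)t\xi+\zeta y$.
\end{proof}

\begin{lemma}\label{l:cycle}
Let $\lambda\le1$, $0<t<\nu$ and $\Phi(t)>t$. There are an admissible $\tilde F:\C\to\C\times\R\times\C$ and a sequence satisfying \eqref{eq:m1}--\eqref{eq:m3} with $|x_k|=t$ for all $k$.
\end{lemma}
\begin{proof}
Take $F$, $x_0$ and $\zeta$ from Lemma~\ref{l:sharp} with $M=t$. For $s\in[0,1]$, let $F_s$ be \eqref{eq:ex} with $Q$ replaced by $sQ$ and $A$ unchanged. Each $F_s$ is admissible, and $x_1:=x_0+\zeta S_{F_s}(x_0)$ depends continuously on $s$. For $s=0$ we have $|x_1|=|1-\zeta|t\le\lambda t\le t$, and for $s=1$ we have $|x_1|>t$. Fix $s$ with $|x_1|=t$. If $x_1=x_0$, take $\tilde F=(F_s,0)$ and the constant sequence.

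Otherwise let $T$ be the reflection that exchanges $x_0$ and $x_1$. By Lemma~\ref{l:Q}, we may choose $Q$ again so that $Q\circ T=Q$. This does not change \eqref{eq:jet}, hence it does not change $x_1$.

Let $V$ be an open sector containing $x_0$, so narrow that the closures of $V$ and $TV$ meet only at $0$. Choose smooth real functions $\chi,\psi$ on $\C\setminus\{0\}$, constant along rays, as follows. The function $\chi$ equals $1$ on $V$ and $0$ on $TV$. The function $\psi$ vanishes near $x_0$ and $x_1$, and equals $1$ near every nonzero point outside $V\cup TV$. Put $\Lambda(0):=0$ and
$$
\Lambda(z):=\big(\chi(z)Az+\chi(Tz)ATz,\ \sigma\psi(z)z\big),\qquad \tilde F(z):=(ic+sQ(z),0,0)+\Lambda(z).
$$

The map $\Lambda$ is positively homogeneous of degree one, so $\Lambda'$ is constant along rays. Therefore $\tilde F$ satisfies {\bf a1} and {\bf a2}, with $A_d=\Lambda'(d)$. The values of $\Lambda$ are orthogonal to $\tilde F(0)$, so $A_d^*\tilde F(0)=0$. The first block of $\Lambda'(d)$ is $A$ for $d\in V$ and $AT$ for $d\in TV$. For all other $d$, the second block is $\sigma I$. In each case $\|A_dy\|\ge\sigma|y|$, so $\tilde F$ is admissible.

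Near $x_0$ we have $\tilde F=(F_s,0)$ and $\tilde F\circ T=\tilde F$. Hence $x_1=x_0+\zeta S_{\tilde F}(x_0)$ and $S_{\tilde F}(x_1)=TS_{\tilde F}(x_0)$. Since $T(\zeta y)=\bar\zeta\,Ty$,
$$
x_1+\bar\zeta S_{\tilde F}(x_1)=T\big(x_0+\zeta S_{\tilde F}(x_0)\big)=Tx_1=x_0.
$$
By \eqref{eq:real}, the sequence $x_0,x_1,x_0,x_1,\ldots$ has the required properties.
\end{proof}

\begin{lemma}\label{l:thr}
If $\lambda>1$, there is an admissible, continuously differentiable $F$ such that, for every small $t>0$, some sequence satisfying \eqref{eq:m1}--\eqref{eq:m3} has $|x_k|=t$ for all $k$.
\end{lemma}
\begin{proof}
Let $L_0:=L(0)$, so that $\alpha=cL_0/\sigma^2$. By convexity, $f'(t)-f'(\tau t)\ge L_0(1-\tau)t$ for $0\le\tau\le1$.

If $\alpha\ge1$, define $F:\R\to\C$ by $F(x):=ce^{i\sigma x/c}$. Then $|F'|=\sigma$ and $|F''|=\sigma^2/c\le L_0$, and $F'(x)^*F(x)=0$ for all $x$. So $F$ is admissible and every sequence generated by the method is constant.

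Now let $\alpha<1$. The set $Z$ consists of the products of elements of two compact convex sets, each of which is a point or has nonempty interior. They are not both points, since then $Z=\{1-\omega_2\}$ and $\lambda=\omega_2+\alpha(1-\omega_2)<1$. So the products of elements of their relative interiors form a connected open set $Z_0$ that is dense in $Z$.

On $Z_0\times\{y\in\C:|y|<1\}$, the function $|1-\zeta+\alpha\zeta y|$ has supremum $\lambda>1$ and infimum at most $\omega_2<1$. Thus there are $\zeta\in Z_0$, $|y|<1$ and a real $\varphi_1$ with
$$
1+\zeta(\alpha y-1)=e^{i\varphi_1}.
$$
As $\zeta(\alpha y-1)\neq0$, we have $\varphi_1\notin2\pi\mathbb Z$. Take $h$ satisfying \eqref{eq:h}, \eqref{eq:hsym} and $2\sup|h|\le1-|y|$, and define
$$
\phi(\tau e^{i\varphi}):=-L_0\tau^2\big(\tfrac12\re y+h(\varphi)\im y\big),\qquad F(z):=(\sigma z,\ c+\phi(z))\in\C\times\R.
$$
The gradient
$$
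\nabla\phi(\tau e^{i\varphi})=-L_0\tau e^{i\varphi}\big(\re y+2h\im y+ih'\im y\big)
$$
is positively homogeneous of degree one and has modulus at most $L_0\tau$. So $F$ is continuously differentiable and admissible.

For $t>0$ we have $\nabla\phi(t)=-L_0ty$, and hence
$$
F'(t)^*F(t)=\sigma^2t-cL_0ty+O(t^3),\qquad F'(t)^*F'(t)=\sigma^2I+O(t^2).
$$
Therefore $S_F(t)=t(\alpha y-1)+O(t^3)$. The number $\zeta_t:=t(e^{i\varphi_1}-1)/S_F(t)$ tends to $\zeta\in Z_0$ as $t\to0^+$, so it lies in $Z$ for small $t$. By \eqref{eq:real}, the step from $t$ to $te^{i\varphi_1}$ is permitted.

The reflection $Tz:=e^{i\varphi_1}\bar z$ satisfies $\phi\circ T=\phi$. So $F\circ T$ is $F$ followed by a linear isometry, and $S_F(Tz)=TS_F(z)$. As in Lemma~\ref{l:cycle}, the step with $\bar\zeta_t$ leads from $te^{i\varphi_1}$ back to $t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
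\begin{proof}
\emph{Part I.} We have $\kappa>0$ because $\Omega$ is open, and $\rho>0$ by {\bf h3} and Proposition~\ref{p:Phi}. Put $t_k:=\|x_k-x_*\|$. If $0<t_k<r$, then $H_k$ is invertible, and Lemma~\ref{l:step} and the definition of $\rho$ give $t_{k+1}\le\Phi(t_k)<t_k$. By induction, the sequence is well defined, stays in $B(x_*,r)$ and satisfies \eqref{eq:rate}.

Suppose that it does not stop at $x_*$. Then $t_k$ decreases to some $t_\infty\in[0,\rho)$, and $t_\infty\le\Phi(t_\infty)$ by continuity. This forces $t_\infty=0$. The asymptotic rate follows from $\limsup_{t\to0^+}\Phi(t)/t\le\lambda$.

\emph{Part II.} Item {\bf a} is Proposition~\ref{p:mono}. It implies that $\Phi(t)>t$ on $(\rho,\nu)$. The first assertion of {\bf b} combines Lemmas~\ref{l:step} and~\ref{l:sharp}. For the second, $\Phi(r')>r'$ and continuity give $t<r'$ with $\Phi(t)>r'$, and we apply Lemma~\ref{l:sharp} with $M=r'$. Items {\bf c} and {\bf d} follow from Lemmas~\ref{l:cycle} and~\ref{l:thr}.
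\end{proof}

\section{Special cases}\label{sec:sp}
We apply Theorem~\ref{th:main} to the two classes considered in \cite[Section 3]{FGO}. It is convenient to put
$$
\alpha_*:=\min_{\zeta\in Z}\frac{1-|1-\zeta|}{|\zeta|},
$$
so that {\bf h3} reads $\alpha<\alpha_*$. For the inexact Gauss-Newton method, where $\omega_1=1$ and $\omega_2=0$, this critical value is $(1-\vartheta)/(1+\vartheta)$. For Gauss-Newton like methods with $\vartheta=0$ and $\omega_1\le1+\omega_2$, it is $(1-\omega_2)/\omega_1$. Both values follow from \eqref{eq:Z}, since in these cases one point of $Z$ gives equality in both bounds. By Proposition~\ref{p:Phi}\,{\bf iii},
\begin{equation}\label{eq:suff}
\Gamma(\delta(t),\epsilon(t))<\alpha_*t\quad\Longrightarrow\quad\Phi(t)<t.
\end{equation}

In this section $F$ is continuously differentiable, $F'(x_*)^*F(x_*)=0$, the operator $F'(x_*)$ is injective with closed image, $c=\|F(x_*)\|$ and $\beta=\|F'(x_*)^\dagger\|$.

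\subsection{Convergence under a Lipschitz condition}
\begin{theorem}\label{th:lip}
Let $K>0$ and $R=1/(\beta K)$. Suppose that $F'$ is $K$-Lipschitz on $B(x_*,\kappa)$ and that $\alpha:=c\beta^2K<\alpha_*$. Then Part I of Theorem~\ref{th:main} holds with $f(t)=Kt^2/2-t$, and
\begin{equation}\label{eq:lip}
\rho\ge\frac{\sqrt{1+8(2\alpha_*+1)(\alpha_*-\alpha)}-1}{2(2\alpha_*+1)\beta K}.
\end{equation}
For the Gauss-Newton method, $\beta K\rho$ is the unique solution $s\in(0,1)$ of
\begin{equation}\label{eq:lipGN}
\max_{0\le y\le1}\Big\{\frac s2\sqrt{1-y^2}+\sqrt{\alpha^2+\alpha s^2y+s^4/4}\Big\}=1-s^2.
\end{equation}
For every $r'\in(\rho,R)$, there is a quadratic polynomial map $\R^2\to\R^3$ with the same $c,\beta,K$ for which a Gauss-Newton step leaves $B(x_*,r')$.
\end{theorem}
\begin{proof}
The function $F$ is admissible for this $f$, and $\delta(t)=Kt$, $\epsilon(t)=Kt^2/2$ and $\nu=R$. Put $s:=\beta Kt<1$. By \eqref{eq:Gbound},
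$$
\frac{\Gamma(\delta(t),\epsilon(t))}{t}\le\frac{s}{2(1-s)}+\frac{\alpha}{1-s^2}.
$$
The right side is less than $\alpha_*$ exactly when $(2\alpha_*+1)s^2+s<2(\alpha_*-\alpha)$. With \eqref{eq:suff}, this proves \eqref{eq:lip}. By Corollary~\ref{c:GN}, equation \eqref{eq:lipGN} is $\Phi(t)=t$. It has exactly one solution by Proposition~\ref{p:mono} and Remark~\ref{r:nu}.

When $Z=\{1\}$, the proof of Proposition~\ref{p:Phi} shows that the maximum in \eqref{eq:Phi} is attained at $(p,m)=(u\delta(t),u\epsilon(t))$, for a constant $u$ with $|u|=1$. It is therefore approached with $\im u\ne0$. For such a pair, $Q(z):=Ku\bar\xi z^2/2$ satisfies \eqref{eq:jet}, has $Q(0)=0$ and $Q'(0)=0$, and has a $K$-Lipschitz derivative. Choose $t<r'$ with $\Phi(t)>r'$, and use this $Q$ in the proof of Lemma~\ref{l:sharp}.
\end{proof}

In our notation, the radius of \cite{FGO1,FGO} for the Gauss-Newton method is $2(1-\sqrt2\,\alpha)/(3\beta K)$. The table shows rounded values of the two radii, in units of $1/(\beta K)$.
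\begin{center}
\begin{tabular}{l|ccccc}
$\alpha=c\beta^2K$ & $0$ & $0.25$ & $0.5$ & $0.7$ & $0.9$\\ \hline
radius of \cite{FGO1,FGO} & $0.67$ & $0.43$ & $0.20$ & $0.007$ & none\\
radius \eqref{eq:lipGN} & $0.67$ & $0.60$ & $0.48$ & $0.34$ & $0.15$
\end{tabular}
\end{center}

\subsection{Convergence under Smale's condition}
Conditions of the following type go back to Smale \cite{Sm} and, for overdetermined systems, to Dedieu and Shub \cite{DSh}.

\begin{theorem}
Let $F$ be analytic, and suppose that
$$
0<\gamma:=\sup_{n>1}\Big\|\frac{F^{(n)}(x_*)}{n!}\Big\|^{1/(n-1)}<\infty,\qquad \alpha:=2c\beta^2\gamma<\alpha_*.
$$
Then Part I of Theorem~\ref{th:main} holds with $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$. Here $\nu=(1-\sqrt{\beta/(1+\beta)})/\gamma$, and $\rho$ is at least the unique solution $t\in(0,\nu)$ of
$$
\Gamma\Big(\frac1{(1-\gamma t)^2}-1,\ \frac{\gamma t^2}{(1-\gamma t)^2}\Big)=\alpha_*t.
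$$
For the Gauss-Newton method $\rho$ equals this solution, and for every $r'\in(\rho,\nu)$ there is a real analytic function with the same $c,\beta,\gamma$ for which a step leaves $B(x_*,r')$.
\end{theorem}
\begin{proof}
The Taylor series of $F$ at $x_*$ converges on $B(x_*,1/\gamma)$. By the identity theorem it represents $F$ on $B(x_*,\kappa)$. So, with $t=\|x-x_*\|$, the left side of \eqref{eq:maj} is at most
$$
\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t).
$$
Thus $F$ is admissible. The derivative $f'$ is convex, $f''(0)=2\gamma$, and the two arguments of $\Gamma$ in the statement are $\delta(t)$ and $\epsilon(t)$. By Proposition~\ref{p:mono} and Remark~\ref{r:nu}, applied with $Z=\{1\}$, the quotient $\Gamma(\delta(t),\epsilon(t))/t$ increases strictly from $\alpha$ to $\infty$ on $(0,\nu)$. The assertions about $\rho$ follow from \eqref{eq:suff} and Corollary~\ref{c:GN}.

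For the last assertion, argue as in Theorem~\ref{th:lip} with $Q(z):=u\xi\sum_{n\ge2}\gamma^{n-1}(\bar\xi z)^n$ on $|z|<1/\gamma$. This map satisfies \eqref{eq:jet} for $(p,m)=(u\delta(t),u\epsilon(t))$, and $\|Q^{(n)}(0)/n!\|=\gamma^{n-1}$ for $n\ge2$.
\end{proof}

\section{Final remarks}\label{sec:fin}
The radius $\rho$ is optimal in two senses. For admissible functions it is the exact convergence radius, by item {\bf c} of Theorem~\ref{th:main}. For functions that are continuously differentiable also at $x_*$, it is the largest radius for which the conclusion of \cite{FGO} holds, namely that the iterates stay in the ball and converge. The cycles of Lemma~\ref{l:cycle} use functions that need not be differentiable at $x_*$. For smooth functions, we have not determined how much larger the radius can be if the iterates are allowed to leave the ball before they converge. By item {\bf d}, no positive radius exists even in this weaker sense when $\lambda>1$.

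All optimality statements refer to the data $c,\beta,f,\vartheta,\omega_1,\omega_2$, with $f'$ convex, and the examples are built in real spaces. They use operators $B_k$ that need not be self-adjoint and derivatives $F'(x_*)$ that may be badly conditioned, both of which \cite{FGO} allows. Additional information of either kind may lead to a larger ball.

\end{document}
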